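# Parameterizing MAX SNP Problems above the Rank Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r\ge 3$. The optimum of a Boolean constraint system of arity at most $r$ with integer weights is known to exceed the average value by at least a fixed multiple of the $\mathbb F_2$-rank of its Fourier support. This is the analogue for arity $r$ of the Edwards–Erdős bound for MAX CUT. We show that one can decide in time $2^{O(k)}$ plus a polynomial whether the optimum exceeds this bound by at least $k$, and that the question compresses to $O(k)$ variables. Consequently, every problem in MAX SNP is fixed parameter tractable above the lower bound that it inherits through an L-reduction. The proof rests on a stability theorem for instances close to the bound. We then show that, for MAX $r$-SAT and MAX $r$-LIN2, any larger multiple of the rank makes the question NP-hard already for $k=0$.

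## 1 Introduction

Many NP-optimization problems come with a *guarantee*, that is, an efficiently computable function $\gamma$ with $\mathrm{opt}(I)\ge\gamma(I)$ for every instance $I$. For such a problem, Mahajan and Raman [11] proposed studying the parameterized language

$$\{(I,k):\ \mathrm{opt}(I)\ge\gamma(I)+k\}.$$

A larger guarantee leaves a smaller parameter, so fixed parameter tractability above it is a stronger statement.

Mahajan, Raman and Sikdar [12, Theorems 1 and 2] proved such a statement for the whole of MAX SNP. If an L-reduction with constant $\alpha$ turns $I$ into a MAX 3-SAT formula with $m$ clauses, then $m/(2\alpha)$ is a guarantee, and the problem is fixed parameter tractable above it. Gutin et al. [7] and Alon et al. [1] later raised the guarantee for Boolean constraints of bounded arity to the average value of an assignment. Kernels with $O(k)$ variables above the average are due to Kim and Williams [9] and Crowston et al. [2].

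The kernel in [2] comes from a still larger guarantee, which we call the *rank bound*. A reduced system of equations over $\mathbb F_2$ with integer weights, total weight $w$, rank $\rho$ and at most $r$ variables per equation has optimum at least $w/2+\rho/(2r)$. For the cut equations of a connected graph, this is the Edwards–Erdős bound $m/2+(n-1)/4$. Crowston, Jones and Mnich [4] showed that MAX CUT is fixed parameter tractable above that bound. Etscheid and Mnich [5] obtained a linear kernel, and Lill, Petrova and Weber [10] treated weighted graphs. These results concern arity two. For $r\ge3$, the inequality of [2] gives tractability when the rank term is multiplied by a constant smaller than 1. We know of no earlier result for the rank bound itself.

We prove tractability above the rank bound for every fixed $r\ge3$, for Boolean variables and positive integer weights. For a MAX 3-SAT formula $\Phi$ the picture is as follows.

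| Guarantee | Question "guarantee $+\,k$" |
|---|---|
| $m/2$ | FPT [11, 12] |
| $\mathrm{avg}(\Phi)$ | FPT [1, 2, 9] |
| $\mathrm{avg}(\Phi)+\mathrm{rk}(\Phi)/24$ | FPT (Theorem 1) |
| $\mathrm{avg}(\Phi)+(1+\epsilon)\,\mathrm{rk}(\Phi)/24$ | NP-hard for $k=0$ (Theorem 4) |

The new parameter can be zero while the parameter above the average is linear in the size of the formula.

As in [4], the plan is to show that an instance close to the bound is simple apart from a small piece. The simple instances are different, however. For $r=2$ they are assembled from cliques of arbitrary size, and for $r\ge3$ we show that they are sums of clauses on linear forms. Crowston et al. [2, Section 6] ask for a structural description of systems of small excess. Theorem 3 gives one for systems of bounded arity near the rank bound.

Section 2 collects definitions and known tools. Section 3 states the stability theorem and derives the algorithms from it, and Section 4 proves that theorem. Section 5 contains the hardness results, and Section 6 lists open questions.

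## 2 Preliminaries

Throughout, $r\ge3$ is fixed. Hidden constants depend only on $r$, and on the L-reduction when there is one. The notation $O(\delta)$ means at most a constant times $\delta$, with no additive term.

A problem with parameter $k$ is *fixed parameter tractable* (FPT) if it can be solved in time $h(k)|I|^{O(1)}$ for a computable $h$. An *L-reduction* $\langle F,G,\alpha,\beta\rangle$ consists of two polynomial-time maps and two positive constants. The map $F$ transforms instances so that $\mathrm{opt}(F(I))\le\alpha\,\mathrm{opt}(I)$. The map $G$ turns a solution of $F(I)$ with absolute error $e$ into a solution of $I$ with absolute error at most $\beta e$. Every problem in MAX SNP L-reduces to MAX 3-SAT [14].

We identify subsets of $[n]$ with vectors of $\mathbb F_2^n$ and put $\chi_a(x)=(-1)^{a\cdot x}$. An *$r$-polynomial* is a function

$$f=\sum_{a\in A}c_a\chi_a,\qquad c_a\in\mathbb Z\setminus\{0\},\quad 1\le|a|\le r .$$

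The members of $A$ are its *monomials*. We write

$$M(f)=\max_x f(x),\qquad \mathrm{rk}\,f=\dim\operatorname{span}A,\qquad \delta(f)=M(f)-\frac{\mathrm{rk}\,f}{r}.$$

Choose $\mathrm{rk}\,f$ coordinates onto which $\operatorname{span}A$ projects bijectively, and set the other variables to zero. This preserves the coefficients, the linear dependencies among the monomials, and the set of values of $f$. We may therefore assume, when convenient, that $A$ spans $\mathbb F_2^n$.

An instance $\Phi$ of MAX $r$-CSP is a list of constraints with positive integer weights, each a Boolean function of at most $r$ Boolean variables. In MAX $r$-SAT the constraints are nonempty clauses, and in MAX $r$-LIN2 they are linear equations over $\mathbb F_2$. Let $\mathrm{val}(x)$ be the weight satisfied by $x$, and let $\mathrm{avg}(\Phi)$ be its mean. Put $q=2$ for MAX $r$-LIN2 and $q=2^r$ for the other two problems. Then $f_\Phi=q(\mathrm{val}-\mathrm{avg}(\Phi))$ is an $r$-polynomial computable in polynomial time, and we set $\mathrm{rk}(\Phi)=\mathrm{rk}\,f_\Phi$. Conversely, every $r$-polynomial equals $f_\Phi$ for a MAX $r$-LIN2 instance with one equation per monomial.

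The first lemma is the sum-free set argument of Crowston et al. [2].

**Lemma 1.** *Let $f$ be a $d$-polynomial with monomial set $A$. Every $v\in\operatorname{span}A$ is the sum of a set $K\subseteq A$ with $\sum_{a\in K}|c_a|\le M(f)$. Hence $\mathrm{rk}\,f\le dM(f)$, and at most $2dM(f)$ variables occur in $f$.*

*Proof.* Take a smallest $K$ with sum $v$. It is linearly independent, and no sum of two or more of its members is a monomial. So $f$ has mean $\sum_{a\in K}|c_a|$ on the affine space where $\chi_a=\operatorname{sign}c_a$ for all $a\in K$. In particular $|v|\le dM(f)$. For the rank, assume that $A$ spans $\mathbb F_2^n$ and take the all-ones vector. For the last claim, a random $v\in\operatorname{span}A$ contains each occurring variable with probability $1/2$. ∎

Bonami's inequality says that $\mathbb EF^4\le9^d(\mathbb EF^2)^2$ for every function $F$ of degree at most $d$ on the cube [13, Chapter 9]. Its use above guarantees goes back to [1, 7]. With Hölder's inequality it gives

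$$\mathbb EF^2\le 9^d(\mathbb E|F|)^2. \tag{1}$$

**Lemma 2.** *Let $F:\mathbb F_2^N\to\mathbb Z$ have Fourier degree at most $d$.*

(a) *$F$ depends on at most $d2^{d+1}(\max F-\mathbb EF)$ variables.*

(b) *If $\mathbb EF=-1$ and $\max F>0$, then $\mathbb E\max(F,0)\ge\eta_d$, where $\eta_d>0$ depends only on $d$.*

*Proof.* As a multilinear polynomial in 0/1 variables, $F$ has integer coefficients. Its Fourier coefficients are therefore multiples of $2^{-d}$. Part (a) is Lemma 1 applied to $2^d(F-\mathbb EF)$.

For (b), suppose that $\mathbb E\max(F,0)\le1$. Then $\mathbb E|F|\le3$, so by (1) there are at most $D=4^d9^{d+1}$ nonzero Fourier coefficients. Thus $F$ is constant on the cosets of a subspace of codimension at most $D$, and $F\ge1$ with probability at least $2^{-D}$. ∎

The next fact is standard.

**Lemma 3.** *Let $L\subseteq\mathbb F_2^n$ be a subspace and $H$ a coset of $L^\perp$. Let $h=1+\sum_{a\in A}c_a\chi_a$, where the $c_a$ are nonzero integers and the vectors $a$ are distinct and nonzero modulo $L$. If $h\ge0$ on $H$, then $A\cup\{0\}$ is a subspace modulo $L$, and some $z\in H$ has $c_a\chi_a(z)=1$ for all $a\in A$.*

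*Proof.* The function $h$ is a probability density on $H$. Under it, $\chi_a$ has mean $c_a$ for $a\in A$, and $\chi_b$ has mean zero for $b\notin(A\cup\{0\})+L$. So $|c_a|=1$, and $(A\cup\{0\})+L$ is exactly the set of $b$ for which $\chi_b$ is constant on the support of $h$. This set is a subspace. Any $z$ in the support has the stated property. ∎

We also use two results found in [15]. A submodular set function can be minimized in polynomial time. By Rado's theorem, finitely many finite sets of vectors have a linearly independent transversal if any $j$ of the sets span a space of dimension at least $j$. Matroid intersection finds such a transversal in polynomial time.

## 3 Parameterizing above the Rank Bound

Define

$$\gamma(\Phi)=\mathrm{avg}(\Phi)+\frac{\mathrm{rk}(\Phi)}{qr}.$$

Since $\mathrm{opt}(\Phi)-\gamma(\Phi)=\delta(f_\Phi)/q$, Lemma 1 gives the following.

**Proposition 1** ([2]). *Every instance $\Phi$ satisfies $\mathrm{opt}(\Phi)\ge\gamma(\Phi)$.*

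The bound is tight. Equality holds for any number of variable-disjoint clauses of length $r$, and for the linear systems with the same polynomials.

**Theorem 1.** *Fix $r\ge3$. For MAX $r$-CSP, MAX $r$-SAT and MAX $r$-LIN2 with positive integer weights, the question whether $\mathrm{opt}(\Phi)\ge\gamma(\Phi)+k$ can be decided in time $2^{O(k)}+|\Phi|^{O(1)}$.*

*Moreover, in polynomial time one can either answer the question or reduce it to a question "is $\delta(f^*)\ge k'$?". Here $k'\le qk$ is a multiple of $1/r$, and $f^*$ is an $r$-polynomial with $O(k)$ variables and $\sum|c_a|=O(k^2)$.*

**Theorem 2.** *Let $Q$ be a problem in MAX SNP, and let $\langle F,G,\alpha,\beta\rangle$ be an L-reduction from $Q$ to one of the problems of Theorem 1. Put $\gamma^*(I)=\gamma(F(I))/\alpha$, so that $\mathrm{opt}(I)\ge\gamma^*(I)$. In time $2^{O(k)}+|I|^{O(1)}$ one can either find an optimal solution of $I$ or correctly report that $\mathrm{opt}(I)>\gamma^*(I)+k$.*

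*In particular, the question $\mathrm{opt}(I)\ge\gamma^*(I)+k$ for a maximization problem, and the question $\mathrm{opt}(I)\le\gamma^*(I)+k$ for a minimization problem, are FPT.*

If $F(I)$ is a MAX 3-SAT formula with $m$ clauses, then

$$\gamma^*(I)\ge \frac{m}{2\alpha}+\frac{\mathrm{rk}(F(I))}{24\alpha}.$$

So Theorem 2 contains Theorems 1 and 2 of [12]. As in that paper, the guarantee depends on the reduction and need not be tight for $Q$.

Both theorems come from a description of polynomials with small $\delta$.

**Definition 1 (Affine Clause).** An $r$-polynomial is an *affine clause* if it equals

$$-\sum_{a\in W\setminus\{0\}}\chi_a(z)\,\chi_a$$

for some $z$ and some subspace $W$ of dimension $r$. Its value is $1-2^r$ if $a\cdot x=a\cdot z$ for all $a\in W$, and $1$ otherwise.

**Theorem 3.** *Fix $r\ge3$. The terms of every $r$-polynomial $f$ can be partitioned so that*

$$f=f_0+f_1+\dots+f_s,$$

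*where $f_1,\dots,f_s$ are affine clauses, $s\le\mathrm{rk}\,f/r$ and $\mathrm{rk}\,f_0=O(\delta(f))$. In particular, $\delta(f)=0$ if and only if $f$ is a sum of affine clauses on linearly independent subspaces.*

We prove this in Section 4. The algorithm does not have to find the partition. It deletes affine clauses that can always be satisfied, by a linear-algebraic version of the matching autarky rule used in [3, 6].

**Lemma 4.** *Given an $r$-polynomial $f$, one can compute in polynomial time an $r$-polynomial $f^*$ and an integer $\ell$ such that*

$$M(f)=M(f^*)+\ell,\qquad \mathrm{rk}\,f^*=O(\delta(f)),\qquad \delta(f^*)\le\delta(f).$$

*A maximizer of $f^*$ can be turned into a maximizer of $f$ in polynomial time.*

*Proof.* By trying all $r$-tuples of monomials, list the affine clauses whose terms are terms of $f$. Identify each with its subspace. Choose a maximal family $\mathcal C$ of them in which no two share a monomial.

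For $\mathcal J\subseteq\mathcal C$, let $f_{\mathcal J}$ be $f$ minus the clauses in $\mathcal C\setminus\mathcal J$. The function $\mathrm{rk}\,f_{\mathcal J}-|\mathcal J|$ is submodular. Let $\mathcal J$ minimize it, and return $f^*=f_{\mathcal J}$ and $\ell=|\mathcal C\setminus\mathcal J|$.

*Correctness.* Let $V$ be the span of the monomials of $f^*$. By minimality, any $j$ of the deleted subspaces span dimension at least $j$ modulo $V$. By Rado's theorem we can pick one vector from each deleted subspace so that these vectors are independent modulo $V$.

Any assignment can thus be changed, without altering the linear forms in $V$, so that every deleted clause has value 1. Since also $f\le f^*+\ell$, we get $M(f)=M(f^*)+\ell$ and the claim about maximizers. From $\mathrm{rk}\,f\le\mathrm{rk}\,f^*+r\ell$ we get $\delta(f^*)\le\delta(f)$.

*The rank of $f^*$.* Put $\delta=\delta(f)$. Take the partition of Theorem 3, and let $W_i$ be the span of the monomials of $f_i$. The kernel of the summation map on $W_0\oplus\dots\oplus W_s$ has dimension

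$$\kappa=\dim W_0+rs-\mathrm{rk}\,f=O(\delta).$$

Call a kernel element *short* if it has at most three nonzero components. Call $W_i$, for $i\ge1$, *isolated* if every short element has $i$-th component zero. The span of the short elements has a basis of at most $\kappa$ short elements. So all but at most $3\kappa$ of $W_1,\dots,W_s$ are isolated.

Suppose that a listed clause $W\ne W_i$ shares a monomial $a$ with $W_i$, and pick $b\in W\setminus W_i$. Then $b$ and $a+b$ are monomials of parts other than $f_i$. The relation $a+b+(a+b)=0$ shows that $W_i$ is not isolated. By maximality, therefore, every isolated $W_i$ belongs to $\mathcal C$.

Let $\mathcal J_0$ be $\mathcal C$ without the isolated subspaces. Then $\mathrm{rk}\,f_{\mathcal J_0}\le\dim W_0+3r\kappa=O(\delta)$. If $\mathcal J$ contains $j$ isolated subspaces, then $\mathrm{rk}\,f^*\ge rj-\kappa$ and $|\mathcal J|\le|\mathcal J_0|+j$. Minimality gives

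$$(r-1)j\le\kappa+\mathrm{rk}\,f_{\mathcal J_0}=O(\delta).$$

Hence $\mathrm{rk}\,f^*\le\mathrm{rk}\,f_{\mathcal J_0}+rj=O(\delta)$. ∎

*Proof of Theorem 1.* The question is whether $\delta(f_\Phi)\ge qk$. Apply Lemma 4 to $f=f_\Phi$, and reduce $f^*$ to $\mathrm{rk}\,f^*$ variables. The difference $\delta(f)-\delta(f^*)=\ell-(\mathrm{rk}\,f-\mathrm{rk}\,f^*)/r$ is known. Subtract it from $qk$ to obtain $k'$, and answer YES if $k'\le0$.

On a NO instance we have $\mathrm{rk}\,f^*=O(k)$ and $M(f^*)=\mathrm{rk}\,f^*/r+\delta(f^*)=O(k)$. Since $f^*$ has mean zero, $\mathbb E|f^*|\le2M(f^*)$. So (1) gives $\sum|c_a|\le\sum c_a^2=O(k^2)$.

Answer YES if the bound on the rank or the bound on the coefficients fails. Otherwise $(f^*,k')$ is the required instance, and exhaustive search solves it in time $2^{O(k)}$. ∎

*Proof of Theorem 2.* Let $\Phi=F(I)$. We have

$$0\le\delta(f_\Phi)=q\,(\mathrm{opt}(\Phi)-\gamma(\Phi))\le q\alpha\,(\mathrm{opt}(I)-\gamma^*(I)).$$

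Apply Lemma 4 to $f_\Phi$. If $\mathrm{rk}\,f^*$ exceeds a suitable constant times $k$, then $\mathrm{opt}(I)>\gamma^*(I)+k$. Otherwise, maximize $f^*$ exhaustively and lift the result to an optimal assignment of $\Phi$. The map $G$ turns it into an optimal solution of $I$. ∎

## 4 Instances Close to the Rank Bound

This section proves Theorem 3. Assume that the monomials of $f$ span $\mathbb F_2^n$, and write $M=M(f)$ and $\delta=\delta(f)$.

The proof follows this outline. We find about $n/r$ disjoint monomials of size $r$ which already account for almost all of $M$. When they all have value 1, nearly everything else in $f$ must cancel, and this gives a normal form. Comparing the normal form with the rank shows that almost every one of these monomials belongs to an affine clause.

**Step 1: Blocks.** Apply Lemma 1 to the all-ones vector. The resulting set $K$ covers all variables, and

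$$n/r\le|K|\le\sum_{a\in K}|c_a|\le n/r+\delta.$$

So at most $\delta$ members have $|c_a|>1$. If $\deg v$ counts the members containing the variable $v$, then

$$\sum_{a\in K}(r-|a|)+\sum_v(\deg v-1)=r|K|-n\le r\delta.$$

Thus all but $O(\delta)$ members have size $r$, have coefficient $\pm1$, and are disjoint from all other members. Call them the *blocks* $B_1,\dots,B_t$. We often refer to a block by its index. With $X$ the set of variables in no block,

$$|X|=O(\delta),\qquad M\le t+O(\delta). \tag{2}$$

After translating $x$, we may assume that each $B_i$ has coefficient $+1$. Block $i$ is *satisfied* if $\chi_{B_i}=1$ and *violated* otherwise. Put $y_i=1-\chi_{B_i}\in\{0,2\}$.

A *group* $G$ is a set of blocks, and $f[G]$ is the sum of the terms of $f$ that use only variables of $G$. A distribution on these variables is *balanced* if every $\chi_a$ with $1\le|a|\le r/2$ has mean zero. For example, the uniform distribution on the satisfying assignments of one block is balanced and has $\mathbb Ef[G]=1$.

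Suppose that the blocks are partitioned into groups with independent balanced distributions, and that $X$ is assigned uniformly and independently of them. Then

$$\mathbb Ef=\sum_G\mathbb Ef[G]. \tag{3}$$

Indeed, any other monomial either meets $X$ or meets some group in between $1$ and $r/2$ variables.

Call a group $G$ of at most three blocks *improvable* if the uniform distribution on some affine subspace is balanced and has $\mathbb Ef[G]>|G|$. This mean is an integer. By (2) and (3), a maximal family of disjoint improvable groups has $O(\delta)$ members. Move their variables to $X$ and renumber the remaining blocks. Then (2) still holds, and no group is improvable.

**Step 2: Classes and links.** Let $L$ be the span of the blocks. A *class* is an element $u$ of $\mathbb F_2^n/L$, and $f_u$ is the sum of the terms of $f$ whose monomials lie in $u$. A class *splits* $B_i$ if its members contain some but not all of $B_i$.

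The monomials in the zero class are exactly the blocks. A monomial in a nonzero class cannot contain a whole block, so it avoids every block that the class does not split.

Two monomials in the same nonzero class differ in at most $2r$ variables, and hence by one block or by two. In the latter case they partition those two blocks. Three monomials cannot pairwise differ by single blocks. So the monomials of a nonzero class lie in a set of one of the forms

$$\{a,\ a+B_i\}\qquad\text{or}\qquad\{a,\ a+B_i,\ a+B_j,\ a+B_i+B_j\}\ \text{ with }a\subseteq B_i\cup B_j.$$

A class with four monomials is a *link* between $i$ and $j$. In that case $r$ is even, and $a$ consists of half of $B_i$ and half of $B_j$.

**Claim 1.** *A link $u$ between $i$ and $j$ has $f_u=\pm\chi_ay_iy_j$. The graph of linked blocks is a disjoint union of cliques, called clusters. In a cluster of at least three blocks, each $B_i$ has a half, with class $p_i$, such that $p_i+p_j$ is the only link between $i$ and $j$.*

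*Proof.* Let $c_0,c_1,c_2,c_3$ be the coefficients of the four monomials, in the order displayed above. Prescribing the values of $\chi_{B_i}$, $\chi_{B_j}$ and $\chi_a$ gives a balanced distribution, since every nonzero vector in the span of $B_i,B_j,a$ has size at least $r$. The pair is not improvable, so for all signs $\sigma,\tau$,

$$\sigma+\tau+|c_0+\sigma c_1+\tau c_2+\sigma\tau c_3|\le2.$$

Thus the four coefficients sum to zero. Also $|c_0+c_1|$, $|c_0+c_2|$ and $|c_2+c_3|$ are at most 1, and $|c_0+c_3|\le2$. The coefficients are nonzero integers, so their signs are $\pm(+,-,-,+)$. It follows that $c_0=c_3=-c_1=-c_2=\pm1$.

Now let $u\ni a$ link $i$ to $j$, and let $u'\ni a'$ link $i$ to $l\ne j$, where $a$ and $a'$ are monomials. Prescribing the characters of $B_i,B_j,B_l,a,a'$ again gives a balanced distribution. Hence, for every prescription,

$$\chi_{B_i}+\chi_{B_j}+\chi_{B_l}+f_u+f_{u'}+f_{u+u'}\le3. \tag{4}$$

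Violate all three blocks and make $f_u=f_{u'}=4$. Then $f_{u+u'}\ne0$, so $u+u'$ contains a monomial. This monomial has $r/2$ variables in each of $B_j$ and $B_l$, and therefore none in $B_i$. So $u$ and $u'$ split $B_i$ into the same two halves.

Write $f_{u+u'}=\chi_b\,\theta(\chi_{B_j},\chi_{B_l})$, where $b$ is such a monomial. Violate only $B_i$ and $B_j$, make $f_u=4$, and choose $\chi_{a'}$ freely. Then (4) gives $\theta(-1,1)=0$. By symmetry $\theta(1,-1)=0$, and satisfying all three blocks gives $\theta(1,1)=0$. So $f_{u+u'}$ is a nonzero multiple of $\chi_by_jy_l$, and $u+u'$ is a link between $j$ and $l$.

Finally, in a cluster of at least three blocks, two links from $i$ to the same block can both be compared with a link from $i$ to another block. So all links at $i$ split $B_i$ in the same way. ∎

**Step 3: A normal form.** Call a nonzero class *residual* if its coefficients do not sum to zero. Let $R$ be the sum of all terms in residual classes. Every other nonzero class that contains a monomial is a link or has one of the following forms, with nonzero integers $c,c'$:

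- *simple:* $f_u=-c\,\chi_ay_i$;
- *shared:* $f_u=-\chi_a(c\,y_i+c'y_j)$, where $a\subseteq B_i\cup B_j$ and $u$ splits both blocks.

The second form covers classes with three monomials, and classes with two monomials that differ by two blocks.

Let $S_i$ consist of the zero class and the simple and shared classes in whose form $y_i$ appears. Collecting terms, we obtain

$$g:=t+R-f=\sum_iy_ih_i+\sum_{\text{links}}\pm\chi_ay_iy_j,\qquad h_i=1+\sum_{u\in S_i\setminus\{0\}}c_{i,u}\chi_{a_u}, \tag{5}$$

where $a_u\in u$ and the $c_{i,u}$ are nonzero integers. We use two properties.

**(S1)** Every nonzero class in $S_i$ splits $B_i$.

**(S2)** If $u\in S_i$ is simple, then $a_u$ has at most $r/2$ variables outside $B_i$. This is because $a_u$ and $a_u+B_i$ both have size at most $r$.

Let $N(i)$ consist of $i$ and the blocks split by classes in $S_i$, and put $N(J)=\bigcup_{i\in J}N(i)$. Then $h_i$ involves only $X$ and the blocks of $N(i)$.

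Let $H_J$ be the set of assignments that violate exactly the blocks in $J$. We abbreviate $H_{\{i\}}$ and $H_{\{i,j\}}$ to $H_i$ and $H_{ij}$. Each $H_J$ is a coset of $L^\perp$. On it, characters of one class agree up to a fixed sign, and characters of different classes are orthogonal.

**Claim 2.** *The residual classes split $O(\delta)$ blocks in total, and $|N(J)|=O(\delta+|J|)$ for every $J$.*

*Proof.* Restrict $f$ to the assignments that satisfy all blocks outside $J$, and eliminate one variable from each such block. The result is integer valued, has degree at most $r^2$, and has mean $t-|J|$. By (2) and Lemma 2(a), it depends on $O(\delta+|J|)$ variables.

Suppose that $j\notin J$ and that none of these variables lies in $B_j$. Then adding an even subset of $B_j$ to $x$ does not change $f$ on $H_\emptyset$, or on $H_i$ for $i\in J$. By orthogonality, no class with a nonzero coefficient on one of these sets splits $B_j$. On $H_\emptyset$ we have $f=t+R$, and on $H_i$ we have $f=t+R-2h_i$. Both assertions follow, the first by taking $J=\emptyset$. ∎

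Call a link $v$ between $i$ and $j$ *rigid* if $g$ vanishes at every point of $H_{ij}$ where $f_v=4$.

**Claim 3.** *There are a constant $d$ and a set $Z$ of $O(\delta)$ blocks such that*

(a) *residual classes split only blocks of $Z$;*

(b) *$|N(i)\setminus Z|\le d$ for every $i$;*

(c) *every link between two blocks outside $Z$ is rigid.*

*Proof.* For (a), use Claim 2.

For (b), take a constant $c\ge1$ with $|N(J)|\le c(\delta+|J|)$ for all $J$. Starting from $J=\emptyset$, add $i$ to $J$ whenever $|N(i)\setminus N(J)|>2c$. At the end $2c|J|\le c(\delta+|J|)$, so $|J|\le\delta$. Add $N(J)$ to $Z$.

For (c), take a maximal family of non-rigid links on disjoint pairs of blocks outside the current $Z$. For each link $v$ of the family, toss a fair coin to choose one of two ways of assigning its pair $G$:

- uniformly, subject to satisfying both blocks;
- uniformly, subject to violating both blocks and $f_v=4$.

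Both distributions are balanced and have $\mathbb Ef[G]=2$. Satisfy each other block uniformly at random, and assign $X$ uniformly. By (3), $\mathbb Ef=t$.

Each pair, each other block and each variable of $X$ can be generated from its own set of fewer than $2r$ fair bits. So $f$ becomes an integer-valued function of degree at most $2r^2$ in these bits. By Lemma 2(a), it depends on $O(\delta)$ of them.

It depends on some bit of every pair $\{i,j\}$ in the family. To see this, take $x\in H_{ij}$ with $f_v(x)=4$ and $g(x)\ne0$. Change $x$ within $B_i\cup B_j$ to obtain $x'\in H_\emptyset$. Then $g(x')=0$, and $R(x')=R(x)$ by (a), so $f(x')\ne f(x)$. Thus the family has $O(\delta)$ members, and we add their blocks to $Z$. ∎

Let $w_{ij}(u)$ be the absolute value of the coefficient of the class $u$ in the restriction of $g$ to $H_{ij}$. By (5),

$$w_{ij}(u)=\begin{cases}4&\text{if $u=0$ or $u$ is a link between $i$ and $j$,}\\ 2|c_{i,u}+c_{j,u}|&\text{otherwise,}\end{cases}$$

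where $c_{i,u}=0$ for $u\notin S_i$. If $v$ is a rigid link between $i$ and $j$, then $g=-gf_v/4$ on $H_{ij}$. Therefore

$$w_{ij}(u+v)=w_{ij}(u)\quad\text{for every class }u. \tag{6}$$

**Step 4: Almost all clusters are good.** A block $i\notin Z$ is *rich* if $h_i$ takes a negative value on $H_i$. A cluster, possibly a single block, is *bad* if it contains a rich block or a block of $Z$. Otherwise it is *good*.

**Claim 4.** *There are $O(\delta)$ bad clusters.*

*Proof.* Choose one rich block from each cluster that has one. On the chosen blocks, the relation $i'\in N(i)$ has out-degree at most $d$. So some subset $P$, containing at least a $1/(2d+1)$ fraction of them, has $i'\notin N(i)$ for all distinct $i,i'\in P$.

Fix a unit vector $e_i$ in each $B_i$. No link joins two blocks of $P$, and $R$ involves no block of $P$. For $i\in P$, the function $h_i$ involves no other block of $P$. So for $x\in H_\emptyset$ and $J\subseteq P$,

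$$f\Big(x+\sum_{i\in J}e_i\Big)=f(x)-2\sum_{i\in J}h_i(x+e_i).$$

For each $x$, let $J$ be the set of $i\in P$ with $h_i(x+e_i)<0$. Averaging over $H_\emptyset$ gives

$$M\ge t+2\sum_{i\in P}\mathbb E\max(-h_i(x+e_i),0).$$

After eliminating one variable per block, $-h_i(x+e_i)$ is integer valued and has degree at most $2r^2$. It has mean $-1$ and is positive somewhere. By Lemma 2(b), each summand is at least a positive constant. So $|P|=O(\delta)$ by (2). At most $|Z|$ further clusters are bad. ∎

If $i$ lies in a good cluster, Lemma 3 shows that $S_i$ is a subspace and that $|c_{i,u}|=1$ for all $u\in S_i\setminus\{0\}$. By (S1), restriction to $B_i$ embeds $S_i$ in the space

$$E_i=\mathbb F_2^{B_i}/\langle B_i\rangle,$$

which has dimension $r-1$.

**Step 5: Counting the rank.** For a cluster $\Gamma$, let $V_\Gamma$ be the span of its links and of the sets $S_i$ with $i\in\Gamma$.

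**Claim 5.** *A good cluster of $m$ blocks has $\dim V_\Gamma\le(r-1)m-(m-1)$.*

*Proof.* The case $m=1$ is settled above. Let $m\ge2$, so that $r$ is even and $r\ge4$.

Let $v$ be a link between $i$ and $j$ in $\Gamma$. The classes with $w_{ij}(u)=2$ are exactly those in the symmetric difference of $S_i$ and $S_j$. By (6), this set is invariant under adding $v$. Since $S_i$ is a subspace that does not contain $v$,

$$u\in S_i\setminus S_j\ \Longrightarrow\ u+v\in S_j. \tag{7}$$

*Case 1: $m\ge3$.* Fix $j\in\Gamma$. By (7) and Claim 1, $V_\Gamma$ is spanned by $S_j$ and the $m-1$ links $p_i+p_j$. Its dimension is at most $(r-1)+(m-1)$, which suffices.

*Case 2: $\Gamma=\{i,j\}$ and $S_i\ne S_j$.* By symmetry, take $u\in S_i\setminus S_j$. By (7), the space $S_j+\langle u\rangle$ contains every link, and then also $S_i$. So $\dim V_\Gamma\le r\le2r-3$.

*Case 3: $\Gamma=\{i,j\}$ and $S_i=S_j$.* Let $Y$ be the span of the links. By (6), $w_{ij}=4$ on $Y$. So every nonzero element of $Y$ is a link or lies in $S_i$, and in both cases it splits $B_i$. Hence $Y$ embeds in $E_i$.

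If this embedding were onto, $Y$ would be spanned by classes that restrict to single variables of $B_i$. As $r\ge4$, these are not links. We would get $Y\subseteq S_i$, which is impossible because $Y$ contains a link. So $\dim Y\le r-2$ and $\dim V_\Gamma\le2r-3$. ∎

For a set $J$ of blocks, let $U(J)$ be the space of classes that split only blocks of $N(J)$. By (2) and Claim 2, its dimension is $O(\delta+|J|)$.

**Claim 6.** *Suppose that the bad clusters contain $b$ blocks in total. Then the residual classes and the spaces $V_\Gamma$ of the bad clusters together span dimension at most $b+O(\delta)$.*

*Proof.* From each bad cluster choose three blocks outside $Z$, or all such blocks if there are fewer. Let $J$ consist of the chosen blocks and $Z$, and put $U=U(J)$. By Claim 4, $\dim U=O(\delta)$. The space $U$ contains the residual classes, the sets $S_j$ for $j\in J$, and the links between blocks of $J$.

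Every block $i\notin J$ of a bad cluster has three chosen blocks in its cluster, so $p_i$ is defined. The remaining links of the bad clusters lie in the span of $U$ and these $p_i$. It therefore suffices to show that, for each such $i$, the set

$$D=S_i\setminus(U+\langle p_i\rangle)$$

is empty.

Let $u\in D$, let $j$ be one of the three chosen blocks, and let $v=p_i+p_j$. Since $u\notin S_j$, we have $w_{ij}(u)\ne0$. By (6), $w_{ij}(u+v)\ne0$. The class $u+v$ is outside $U+\langle p_i\rangle$, so it is neither in $S_j$ nor the link $v$. Hence it lies in $S_i$, and so in $D$.

Define the *width* of a class in $B_j$ as $\min(|a\cap B_j|,\,r-|a\cap B_j|)$ for any member $a$. Width satisfies the triangle inequality, and $v$ has width $r/2$ in $B_j$. So one of $u$ and $u+v$ has width at least $r/4$ in $B_j$. Adding $v$ does not affect the other two chosen blocks.

Thus a nonempty $D$ contains a class of width at least $r/4$ in all three chosen blocks. This class splits at least four blocks, so it is simple. This contradicts (S2). ∎

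The classes of the monomials span $\mathbb F_2^n/L$, which has dimension $n-t\ge(r-1)t$. By Claim 6,

$$(r-1)t\le b+O(\delta)+\sum_{\Gamma\text{ good}}\dim V_\Gamma.$$

Since $t=b+\sum_{\Gamma\text{ good}}|\Gamma|$, this becomes

$$(r-2)b+\sum_{\Gamma\text{ good}}\big((r-1)|\Gamma|-\dim V_\Gamma\big)=O(\delta). \tag{8}$$

Call a block $i$ *regular* if it forms a good cluster on its own and $\dim S_i=r-1$. Because $r\ge3$, equation (8) and Claim 5 show that all but $O(\delta)$ blocks are regular.

**Step 6: Extracting the affine clauses.** Let $J_0$ be the set of non-regular blocks, and now put $U=U(J_0)$. This space has dimension $O(\delta)$. It contains all residual classes, all links, and all $S_j$ with $j\in J_0$. So $U$ and the spaces $S_i$ of the regular blocks span $\mathbb F_2^n/L$.

Scan the regular blocks in order. Put $i$ into a set $J_1$ if $S_i$ has a nonzero intersection with the sum of $U$ and the earlier spaces. Such a block raises the dimension by at most $r-2$. The final dimension is at least $(r-1)t$, so $|J_1|=O(\delta)$.

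Let $T$ be the set of blocks outside $N(J_0\cup J_1)$. By Claim 2, it contains all but $O(\delta)$ blocks. The space $U$ and the spaces $S_i$ with $i\notin J_0\cup J_1$ are linearly independent.

For $i\in T$, every nonzero class in $S_i$ is simple. Indeed, if it were shared with $j$, then $i\in N(j)$. This forces $j\notin J_0\cup J_1$, and then $S_i\cap S_j=\{0\}$.

Consequently, for $i\in T$, the polynomial

$$f_i=1-y_ih_i=\chi_{B_i}-\sum_{u\in S_i\setminus\{0\}}c_{i,u}\big(\chi_{a_u}-\chi_{a_u+B_i}\big)$$

consists of $2^r-1$ terms of $f$. Different $f_i$ use different terms. All remaining terms of $f$ involve only $X$ and the blocks of $N([t]\setminus T)$, which is $O(\delta)$ variables.

Let $H^*=H_{[t]}$ be the set of assignments that violate every block. On $H^*$, the function $h_i$ is integer valued and nonconstant, with mean 1. So its minimum $\mu_i$ on $H^*$ is at most zero.

**Claim 7.** *If $i\in T$ and $\mu_i=0$, then $f_i$ is an affine clause.*

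*Proof.* The function $h_i$ is nonnegative on both $H_i$ and $H^*$. By Lemma 3, there are $z\in H_i$ and $z^*\in H^*$ at which $c_{i,u}\chi_{a_u}=1$ for all $u$. At both points, every term of $f_i$ equals $-1$. So $z+z^*$ is orthogonal to every monomial of $f_i$.

Let $W$ consist of these monomials and zero. Since $S_i$ maps bijectively to $E_i$, each subset of $B_i$ is the trace on $B_i$ of exactly one member of $W$. Given $a,a'\in W$, take $a''\in W$ with the same trace as $a+a'$, and put $e=a+a'+a''$.

The vector $e$ avoids $B_i$, and its class is in $S_i$. So $e\in L$ by (S1). By (S2), $|e|\le3r/2$. Thus $e$ is zero or a single block $B_j$ with $j\ne i$. The latter is impossible: $z$ satisfies $B_j$ and $z^*$ violates it, whereas $e$ is orthogonal to $z+z^*$.

So $W$ is a subspace of dimension $r$, and the coefficient of each $a\in W\setminus\{0\}$ in $f_i$ is $-\chi_a(z)$. ∎

**Claim 8.** *Only $O(\delta)$ blocks $i\in T$ have $\mu_i<0$.*

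*Proof.* On $H^*$, write

$$f=-(t-|T|)+\sum_{i\in T}(1-2h_i)+F_U+F'.$$

Here $F_U$ collects the terms in the nonzero classes of $U$. The function $F'$ collects the terms in the classes of $S_j\setminus U$ for regular $j\notin T$.

There are $O(\delta)$ classes in $F'$. Each is simple or is shared by two regular blocks, so it contributes at most 4 in absolute value. Hence $|F'|=O(\delta)$.

By linear independence, the characters in $U$ and in the spaces $S_i$, for $i\in T$, can be prescribed separately on $H^*$. As $F_U$ has mean zero, some $x\in H^*$ has $F_U(x)\ge0$ and $h_i(x)=\mu_i$ for all $i\in T$. Therefore

$$M\ge t-O(\delta)+2\sum_{i\in T}|\mu_i|,$$

and the claim follows from (2). ∎

Take as the affine clauses those $f_i$ with $i\in T$ and $\mu_i=0$. There are at most $t\le n/r$ of them. The rest of $f$ consists of terms on $O(\delta)$ variables and $O(\delta)$ further terms, so it has rank $O(\delta)$. This proves the main assertion of Theorem 3.

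If $\delta=0$, then $f_0=0$ and $\mathrm{rk}\,f\le rs\le\mathrm{rk}\,f$, so the subspaces of the clauses are independent. Conversely, $s$ affine clauses on independent subspaces have maximum $s$ and rank $rs$. ∎

*Remark.* Theorem 3 is false for $r=2$. For odd $n\ge5$, the polynomial $-\sum_{i<j}\chi_{\{i,j\}}$ has rank $n-1$ and maximum $(n-1)/2$. It has too many terms to be a sum of $(n-1)/2$ affine clauses.

## 5 Hardness Results

We now show that neither the coefficient of the rank nor the order of the exponent in Theorem 1 can be improved. The first part adapts the padding argument of [12, Theorem 4].

**Theorem 4.** *Fix $r\ge3$. The following hold for MAX $r$-SAT and for MAX $r$-LIN2.*

1. *For every fixed rational $\epsilon>0$, it is NP-hard to decide whether*
$$\mathrm{opt}(\Phi)\ge\mathrm{avg}(\Phi)+(1+\epsilon)\frac{\mathrm{rk}(\Phi)}{qr}.$$
2. *Under the Exponential Time Hypothesis, no algorithm decides whether $\mathrm{opt}(\Phi)\ge\gamma(\Phi)+k$ in time $2^{o(k)}|\Phi|^{O(1)}$.*

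*Proof.* It suffices to treat MAX $r$-SAT. Passing to the linear system with the same polynomial preserves the first question and multiplies $k$ by $2^{r-1}$ in the second. Let $\Psi$ be a 3-CNF formula with $m\ge1$ clauses.

For the first part, form $\Phi$ from $\Psi$ by adding $N=\lceil2^rm/\epsilon\rceil$ clauses of length $r$ and one unit clause of weight $\omega\ge1$. All the added clauses use fresh, pairwise disjoint sets of variables. Then $\mathrm{rk}(\Phi)=\mathrm{rk}(\Psi)+rN+1$. The total weight of $\Phi$ minus the threshold in the statement equals

$$\Big(m-\mathrm{avg}(\Psi)-\frac{(1+\epsilon)(\mathrm{rk}(\Psi)+1)}{r2^r}-\frac{\epsilon N}{2^r}\Big)+\frac\omega2 .$$

The expression in parentheses is negative. Choose the least integer $\omega$ that makes the sum nonnegative. This $\omega$ is polynomially bounded, and the sum is then less than $1/2$. So the optimum reaches the threshold exactly when all clauses can be satisfied, that is, when $\Psi$ is satisfiable.

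For the second part, put $k=\lfloor m-\gamma(\Psi)\rfloor$, so that $0\le k\le m$. Then $\Psi$ is satisfiable if and only if $\mathrm{opt}(\Psi)\ge\gamma(\Psi)+k$. The hypothesis rules out time $2^{o(m)}$ for 3-SAT [8]. ∎

## 6 Conclusion

For every fixed $r\ge3$, Boolean constraint satisfaction with integer weights is fixed parameter tractable above the rank bound, and this carries over to MAX SNP through L-reductions. For MAX $r$-SAT and MAX $r$-LIN2, the coefficient of the rank is the largest possible unless P = NP.

Two questions remain. First, the inequality in [2] holds in the stronger form $M(f)\ge\lceil\mathrm{rk}\,f/r\rceil\cdot\min_a|c_a|$. Our theorems do not include the factor $\min_a|c_a|$, and we do not know whether the problem stays tractable when it is included. Second, the constants that our proof produces grow very quickly with $r$. It would be useful to determine their true order of growth.
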